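\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\bmat}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\title{A column-deletion proof of the error bound for the\\
randomized interpolatory Tucker decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bound of Saibaba, Minster, and
Kilmer on the expected error of the randomized interpolatory Tucker
decomposition, with the same hypotheses and constants. The probabilistic part
is a single inequality: appending any column to a matrix, while raising the
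number of Gaussian samples from $k-1$ to $k$, multiplies the mean squared error
of the range finder by at most $(k-1)/(k-2)$. One Householder reflection proves
this, and the factors telescope to the required constant. The proof needs no
pseudoinverses, Wishart matrices, or theorems on oblique projectors.
\end{abstract}

\section{Introduction}
Sampling a function of $N$ variables on a product grid produces a tensor $\M$
with $n^N$ entries, which must be compressed before it is useful in a surrogate
model or a kernel approximation. Saibaba, Minster, and Kilmer~\cite{smk} use an
approximation of the form
\begin{equation}\label{eq:tucker}
 \M\approx\Mh=\M(J_1,\dots,J_N)\times_1A_1\times_2\cdots\times_NA_N ,
\end{equation}
where the index set $J_j$ and the factor matrix $A_j$ come from a Gaussian
sketch of the $j$th unfolding. Their main theorem~\cite[Theorem 1]{smk} bounds
the expected error in terms of the trailing singular values of the unfoldings.
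The goal of this paper is to prove that theorem more simply, and from first
principles.

The proof in~\cite{smk}, which is modeled on~\cite[Theorem 5.1]{msk}, splits
the error over the modes and then invokes three outside results. Two concern
oblique projectors: a norm identity~\cite{szyld} and a norm
estimate~\cite[Lemma 2.1]{ds}. The third carries most of the difficulty. It is
the Frobenius-norm bound for the Gaussian range finder, due to Halko,
Martinsson, and Tropp~\cite[Theorem 10.5]{hmt} and quoted
through~\cite{zska}. The standard proof of this bound treats the $r$ leading
singular directions together. It pseudoinverts an $r\times(r+p)$ Gaussian
block, derives a deterministic structural bound, and evaluates that bound using
the mean of an inverse Wishart matrix. Later accounts~\cite{bss,ekn,tw} keep
this plan; the shortest we know is in the survey of Epperly, Kressner, and
Nakatsukasa~\cite{ekn}.

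Our approach is closest to that of Witten and Cand\`es~\cite[Section 2.3]{wc}.
They rotate the test matrix so that $p$ of its columns see only the trailing
singular directions. They then use a monotonicity lemma to send the leading
singular values to infinity, and are left with the inverse singular values of a
Gaussian matrix. Epperly and Webber~\cite{ew} use a similar limit to find the
sharp constant in the Frobenius norm. We also rotate the test matrix, but we
remove only one direction at a time, so that no limit is needed and the only
random object to be inverted is a scalar. The reflection that does this is the
first step in the classical bidiagonalization of a Gaussian
matrix~\cite{de,silverstein}.

\paragraph{Contributions and Contents.} The bounds for the range finder proved
here are known, as is the tensor bound of~\cite{smk}. What we add is the
argument:
\begin{enumerate}
\item We prove a one-column recursion for the error of the range finder
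(Lemma~\ref{lem:delete}), valid for every matrix. The bound of~\cite{hmt}
follows as a telescoping product. We are not aware of an earlier proof by this
recursion.
\item We deduce the full theorem of~\cite{smk} without appeal to any earlier
error bound. Both projector results are replaced by the familiar block form of
an interpolation matrix (compare~\cite{cgmr,dm} and~\cite[Lemma 5.1]{hmt}). The
splitting over the modes is retained from~\cite{smk}.
\end{enumerate}
Section~\ref{sec:back} fixes notation and recalls the matrix algorithm.
Section~\ref{sec:main} states the theorem, proves the recursion, and compares
it with earlier arguments. Appendix~\ref{app:proof} completes the proof.

\section{Background}\label{sec:back}
This section collects the notation for tensors, three elementary facts about
Gaussian variables, and the matrix algorithm that is applied in each mode.

\subsection{Tensor Preliminaries}
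Our notation follows~\cite{kb}. Let $\M\in\R^{n\times\cdots\times n}$ have
$N\ge2$ modes. The unfolding $M_{(j)}\in\R^{n\times n^{N-1}}$ has the mode-$j$
fibers as its columns, and it has the same Frobenius norm as $\M$. The product
$\M\times_jA$ is the tensor whose $j$th unfolding is $AM_{(j)}$. Products in
different modes commute, and
\begin{equation}\label{eq:mode}
 \|\M\times_jA\|_F=\|AM_{(j)}\|_F\le\|A\|_2\|\M\|_F .
\end{equation}

\subsection{Gaussian Preliminaries}
A \emph{Gaussian} matrix or vector has independent $\mathcal N(0,1)$ entries.
If $\Omega$ is Gaussian and $V,H$ are fixed matrices with orthonormal columns,
then $V^\top\Omega H$ is Gaussian. For a fixed matrix $C$ and a Gaussian vector
$w\in\R^k$,
\begin{equation}\label{eq:moments}
 \E\|Cw\|_2^2=\|C\|_F^2,
 \qquad\text{and, if } k\ge3,\qquad
 \E\|w\|_2^{-2}
 =\frac{\int_0^\infty t^{k-3}e^{-t^2/2}\,dt}{\int_0^\infty t^{k-1}e^{-t^2/2}\,dt}
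 =\frac1{k-2}.
\end{equation}
The first formula follows from $\E\,ww^\top=I$, and the second from polar
coordinates and one integration by parts.

\subsection{Randomized Matrix Algorithms}
\paragraph{Range finder.} Let $P_Y^\perp$ denote the orthogonal projector onto
the orthogonal complement of the range of $Y$. For $X\in\R^{n\times m}$, the
mean squared error of the range finder with $k$ samples is
\[
 e_k(X)=\E\,\|P_{X\Omega}^\perp X\|_F^2,
 \qquad \Omega\in\R^{m\times k}\text{ Gaussian}.
\]
Clearly $e_k(X)\le\|X\|_F^2$.

\paragraph{Row selection.} The randomized row interpolatory decomposition
(RRID) of~\cite{smk}, given in Algorithm~\ref{alg:rrid}, selects
$\ell=r+p$ rows and approximates $X$ by $A\,X(J,:)$.

\begin{algorithm}[!ht]
\begin{algorithmic}[1]
\REQUIRE $X\in\R^{n\times m}$, target rank $r$, oversampling $p$, with
 $\ell=r+p\le\min\{m,n\}$
\STATE Form $Y=X\Omega$ with $\Omega\in\R^{m\times\ell}$ Gaussian
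\STATE Factor $Y=QR$, where $Q\in\R^{n\times\ell}$ has orthonormal columns
\STATE Let $J$ index the $\ell$ pivot columns in a pivoted QR factorization of
 $Q^\top$
\STATE Set $A=Q\,Q(J,:)^{-1}$
\end{algorithmic}
\caption{$[A,J]=\mathrm{RRID}(X,r,p)$}
\label{alg:rrid}
\end{algorithm}

As in~\cite[Theorem 1]{smk}, step 3 uses strong rank-revealing QR
(sRRQR)~\cite[Algorithm 4]{ge} with parameter $f=2$. We need only its stopping
rule. It returns $Q(J,:)^\top=ZR_{11}$ and $Q(J^c,:)^\top=ZR_{12}$, with $Z$
orthogonal and $R_{11}$ invertible, after exchanging columns until no entry of
$R_{11}^{-1}R_{12}$ exceeds $2$ in magnitude. (The exchanges end because, by
Cramer's rule, each one more than doubles $|\det Q(J,:)|$.) Since
$A(J^c,:)=(R_{11}^{-1}R_{12})^\top$, the output satisfies
\begin{equation}\label{eq:stop}
 A(J,:)=I,\qquad \max_{a,b}|A_{ab}|\le2 .
\end{equation}

\section{Randomized interpolatory tensor decomposition}\label{sec:main}
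We first state the tensor algorithm and its error bound. We then prove the
recursion behind the bound, and finally compare the argument with earlier ones.

\subsection{Method and error bound}
Algorithm~\ref{alg:tensor}, called Method 1 in~\cite{smk}, applies RRID to each
unfolding of $\M$.

\begin{algorithm}[!ht]
\begin{algorithmic}[1]
\REQUIRE $\M\in\R^{n\times\cdots\times n}$ with $N$ modes, target rank $r$,
 oversampling $p$
\FOR{$j=1,\dots,N$}
\STATE $[A_j,J_j]=\mathrm{RRID}(M_{(j)},r,p)$, with Gaussian test matrix
 $\Omega_j$
\ENDFOR
\STATE Return the Tucker representation~\eqref{eq:tucker} of $\Mh$
\end{algorithmic}
\caption{Randomized interpolatory tensor decomposition~\cite{smk}}
\label{alg:tensor}
\end{algorithm}

The following is~\cite[Theorem 1]{smk}, where the target rank is written $r_t$,
with the root mean square error inserted between its two sides.
Section~\ref{ssec:error} contains the new part of the proof. The remaining
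linear algebra is in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Suppose that $p\ge2$ and $\ell=r+p<n$, and put $g=\sqrt{1+4\ell(n-\ell)}$. The
output of Algorithm~\ref{alg:tensor}, computed using sRRQR with $f=2$,
satisfies
\[
 \E\|\M-\Mh\|_F\le\bigl(\E\|\M-\Mh\|_F^2\bigr)^{1/2}
 \le\sum_{j=1}^Ng^{\,j}
 \left(\Bigl(1+\frac r{p-1}\Bigr)\sum_{i=r+1}^n\sigma_i^2(M_{(j)})\right)^{1/2}.
\]
\end{theorem}

In the $j$th term, the square root is the price of sketching mode $j$. Each of
the modes $1,\dots,j$ then contributes a factor $g$, the price of interpolating
instead of projecting orthogonally.

\subsection{Error analysis: one column at a time}\label{ssec:error}
The idea is to rotate the samples so that a given column $x$ appears in only one
of them. That sample is spent on approximating $x$, and the others form a
Gaussian sketch of the remaining columns.

\begin{lemma}\label{lem:delete}
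Let $X=\bmat{x&B}$ be any real matrix with first column $x$, and let $k\ge3$.
Then
\[
 e_k(X)\le\frac{k-1}{k-2}\;e_{k-1}(B).
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be Gaussian with $k$ columns, and let $\rho$ be the length of its
first row, which is positive almost surely. Choose a Householder reflection
$H$, depending only on that row, such that
\[
 \Omega H=\bmat{\rho&0\\ w&\Psi},
 \qquad\text{so that}\qquad
 X\Omega H=\bmat{\rho x+Bw&\;B\Psi}.
\]
Given the first row, $H$ is fixed and $\bmat{w&\Psi}$ is Gaussian. Hence $\rho$,
$w$, $\Psi$ are independent, and $w$, $\Psi$ are Gaussian.

Put $W=P_{X\Omega}^\perp$ and $C=P_{B\Psi}^\perp B$. The projector $W$
annihilates both blocks of $X\Omega H$. The second block gives $WB=WC$, because
the columns of $B-C$ lie in the range of $B\Psi$. The first block then gives
$Wx=-WCw/\rho$. Therefore
\begin{equation}\label{eq:step}
 \|WX\|_F^2=\|WB\|_F^2+\|Wx\|_2^2\le\|C\|_F^2+\rho^{-2}\|Cw\|_2^2 .
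\end{equation}
The matrix $C$ depends only on $\Psi$, and $\E\|C\|_F^2=e_{k-1}(B)$. By
independence and~\eqref{eq:moments}, the right side of~\eqref{eq:step} has mean
$\bigl(1+\frac1{k-2}\bigr)e_{k-1}(B)$.
\end{proof}

Deleting the $r$ leading singular directions in turn yields the bound
of~\cite{hmt}.

\begin{corollary}\label{cor:range}
Let $X\in\R^{n\times m}$, $p\ge2$, and $\ell=r+p\le n\le m$. Then
$e_\ell(X)\le\bigl(1+\frac r{p-1}\bigr)\sum_{i>r}\sigma_i^2(X)$.
\end{corollary}

\begin{proof}
Take a thin SVD $X=U\Sigma V^\top$. Since $V^\top\Omega$ is Gaussian and right
multiplication by $V^\top$ preserves the Frobenius norm,
$e_\ell(X)=e_\ell(U\Sigma)$. Let $D$ be $U\Sigma$ without its first $r$ columns.
Lemma~\ref{lem:delete}, applied with $k=\ell,\ell-1,\dots,p+1$, gives
\begin{equation}\label{eq:product}
 e_\ell(X)\le\frac{\ell-1}{\ell-2}\cdot\frac{\ell-2}{\ell-3}\cdots\frac p{p-1}\;e_p(D)
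 =\Bigl(1+\frac r{p-1}\Bigr)e_p(D).
\end{equation}
Finally, $e_p(D)\le\|D\|_F^2=\sum_{i>r}\sigma_i^2(X)$.
\end{proof}

\subsection{Comparison with earlier proofs}
Nothing in this subsection is needed for Theorem~\ref{thm:main}.
Table~\ref{tab:compare} lists the ingredients of the proof in~\cite{smk}, with
the range finder bound expanded as in~\cite{ekn,hmt}, next to ours. There,
$\Omega_1$ and $\Omega_2$ are the first $r$ rows and the remaining rows of
$V^\top\Omega$, and $\Sigma_2$ holds the trailing singular values. The usual
computation of the inverse Wishart mean passes through Schur complements and
ends at the scalar integral in~\eqref{eq:moments}. Lemma~\ref{lem:delete}
reaches that integral directly, so those matrix steps are removed and not merely
moved into a reference.

\begin{table}[!ht]
\centering\small
\begin{tabular}{p{2.9cm}|p{7.2cm}|p{4.4cm}}
Step & Earlier proof & This paper\\ \hline
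Sketch: algebra &
Full rank of $\Omega_1$, its pseudoinverse, and the structural bound
$\|\Sigma_2\|_F^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|_F^2$ &
One reflection, giving~\eqref{eq:step}\\[2pt]
Sketch: expectation &
Second moment of a Gaussian matrix product, and the inverse Wishart mean &
Vector moments~\eqref{eq:moments} and the product~\eqref{eq:product}\\[2pt]
Interpolation &
Norm estimate~\cite{ds} and norm identity~\cite{szyld} for oblique projectors &
Block form~\eqref{eq:block}\\[2pt]
Combining modes & Telescoping sum & Unchanged
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}. Both also use
the SVD and the rotation invariance of Gaussian matrices.}
\label{tab:compare}
\end{table}

\paragraph{The sharp constant.} Unlike the structural bound,
\eqref{eq:product} leaves $p$ samples unspent. Suppose $D$ has $d\ge p$ columns
and $\Psi\in\R^{d\times p}$ is Gaussian. Then
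$P_{D\Psi}^\perp D=P_{D\Psi}^\perp DP_\Psi^\perp$, and rotation invariance gives
$\E P_\Psi^\perp=(1-p/d)I$. Hence
\[
 e_p(D)\le\E\|DP_\Psi^\perp\|_F^2=(1-p/d)\|D\|_F^2 .
\]
With $d=n-r$, this improves Corollary~\ref{cor:range} by the factor
$(n-\ell)/(n-r)$, and Theorem~\ref{thm:main} by its square root. If $X$ has rank
$s\ge\ell$, the compact SVD gives $d=s-r$ and the factor $(s-\ell)/(s-r)$. This
is the real Gaussian case of the sharp bound of Epperly and
Webber~\cite[Theorem 3.2]{ew}.

\section{Conclusions and future work}
The error bound for the randomized interpolatory Tucker decomposition follows
from a one-column recursion, the stopping rule of the pivoting method, and the
triangle inequality. The constant $1+r/(p-1)$ is the accumulated cost of $r$
column deletions. The recursion relies on the invariance of the test matrix
under rotations of its columns. The Kronecker product sketches also proposed
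in~\cite{smk} lack this invariance, and it would be interesting to find a
recursion suited to them.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\paragraph{One mode.} Let $\Pi_j=A_j\,I(J_j,:)\in\R^{n\times n}$, so that
$\Mh=\M\times_1\Pi_1\cdots\times_N\Pi_N$. List the indices in $J_j$ first, which
changes no norm. By~\eqref{eq:stop},
\begin{equation}\label{eq:block}
 \Pi_j=\bmat{I&0\\ T&0},\qquad I-\Pi_j=\bmat{0&0\\ -T&I},
\end{equation}
where $T\in\R^{(n-\ell)\times\ell}$ has entries at most $2$ in magnitude. The
nonzero block column and block row have Gram matrices $I+T^\top T$ and
$I+TT^\top$. Thus both matrices in~\eqref{eq:block} have squared spectral norm
$1+\|T\|_2^2\le1+\|T\|_F^2\le g^2$.

Let $Y_j=M_{(j)}\Omega_j=Q_jR_j$ and $C_j=P_{Y_j}^\perp M_{(j)}$. The definition
of $A_j$ gives $\Pi_jQ_j=Q_j$. So $I-\Pi_j$ annihilates the range of $Y_j$,
which contains the columns of $M_{(j)}-C_j$. Hence
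\begin{equation}\label{eq:onemode}
 \|(I-\Pi_j)M_{(j)}\|_F=\|(I-\Pi_j)C_j\|_F\le g\,\|C_j\|_F .
\end{equation}

\paragraph{All modes.} As in~\cite{smk}, write the error as the telescoping sum
\[
 \M-\Mh=\sum_{j=1}^N\bigl(\M\times_j(I-\Pi_j)\bigr)
 \times_1\Pi_1\cdots\times_{j-1}\Pi_{j-1}.
\]
By~\eqref{eq:mode}, \eqref{eq:onemode}, and $\|\Pi_i\|_2\le g$, every outcome
satisfies $\|\M-\Mh\|_F\le\sum_jg^{\,j}\|C_j\|_F$. Since
$\E\|C_j\|_F^2=e_\ell(M_{(j)})$, the Cauchy--Schwarz inequality and the triangle
inequality in $L^2$ give
\[
 \E\|\M-\Mh\|_F\le\bigl(\E\|\M-\Mh\|_F^2\bigr)^{1/2}
 \le\sum_{j=1}^Ng^{\,j}\,e_\ell(M_{(j)})^{1/2}.
\]
Corollary~\ref{cor:range}, applied to each $M_{(j)}$, completes the proof.
\qed

\end{document}
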